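# On Polylogarithmic Bounds for Sensor Selection with Diagonally Dominant Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $q$ out of $N$ scalar sensors for a steady state Kalman filter when the sensor noise covariance is positive definite and diagonally dominant, with no margin of dominance. The greedy algorithm has unbounded performance ratio on this class. For measurement matrices of any fixed rank, and hence for any fixed state dimension, we give a randomized algorithm that selects at most $q$ sensors in expected quasi-polynomial time and has ratio $O(\log^4N)$. If $(1+\varepsilon)q$ sensors are allowed, for a fixed $\varepsilon>0$, it takes expected polynomial time and has ratio $O(\log^2N)$. These ratios do not depend on the dynamics, the noise levels or any condition number. We also show that diagonal dominance is a sharp threshold. If the absolute off-diagonal row sums may exceed the diagonal by any fixed factor larger than one, then ratio $2^N$ is NP-hard to achieve, even for a stable scalar system and with any constant multiple of the budget.

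## I. INTRODUCTION

The Kalman filter sensor selection problem (KFSS) asks for $q$ sensors, from a set $Q$ of $N$ candidates, that minimize the steady state estimation error. Zhang, Ayoub and Sundaram [2] proved that it is NP-hard, and that the greedy algorithm is optimal when the noises are uncorrelated and the sensor information matrices are totally ordered. Ye et al. [3] ruled out constant-factor approximation in general, unless P = NP.

Liu [1] asked which system parameters govern the performance of the greedy algorithm. That paper treats uncorrelated noise, shows that greedy selection is optimal for collinear sensors, and reports that its performance at fixed state dimension deteriorates as $N$ grows. It leaves open the case of a diagonally dominant noise covariance.

Correlation changes the problem, because a group of individually poor sensors can cancel each other's noise. Diagonal dominance allows such groups to be arbitrarily large and the cancellation to be arbitrarily good. The known guarantees therefore need a margin of dominance, good conditioning or a special sparsity pattern. In this paper we remove all three requirements.

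Our first contribution is an algorithm for scalar sensors with positive definite, diagonally dominant noise covariance and a measurement matrix of fixed rank. For $1/(2q)\le\varepsilon\le1$, it selects at most $(1+\varepsilon)q$ sensors whose cost is at most
$$O\big(\log^2N\,\log^2(2/\varepsilon)\big)$$
times that of the best $q$ sensors. Its expected running time on inputs of size $b$ is $b^{O(\log(2/\varepsilon))}$. The choice $\varepsilon=1/(2q)$ respects the budget exactly. The system may be unstable. To our knowledge, no polylogarithmic guarantee was known for this class even with one state.

Our second contribution is to show that the hypothesis on the noise is sharp. Any fixed violation of dominance makes ratio $2^N$ NP-hard. Within the dominant class, no constant ratio is achievable in polynomial time if the Small-Set Expansion Hypothesis holds and P ≠ NP.

Section II formulates the problem and Section III reviews the existing bounds. Section IV derives the algorithm, Section V proves the lower bounds, and Section VI concludes.

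## II. PROBLEM FORMULATION

Consider the system
$$X_{t+1}=AX_t+\omega_t,\qquad Y_t=CX_t+\upsilon_t ,$$
where $\omega_t$ and $\upsilon_t$ are independent white Gaussian noises with covariances $W\succeq0$ and $V\succ0$. We assume that $(A,W^{1/2})$ is stabilizable. Each of the $N\ge2$ rows of $C$ is one sensor. The entries of $C$ and $V$ are rational, with total encoding length $b$.

For $S\subseteq Q$, let $C_S$ and $V_S$ be the corresponding rows and principal submatrix. The sensor information matrix is
$$R(S)=C_S^TV_S^{-1}C_S .$$
If $(A,C_S)$ is detectable, the Riccati iteration converges from every initial covariance [13] to the *a priori* error covariance $\Sigma(S)$, which satisfies
$$\Sigma=W+A\Sigma\,(\mathrm{Id}+R(S)\Sigma)^{-1}A^T. \tag{1}$$
The cost is $J(S)=\operatorname{trace}\Sigma(S)$, with $J(S)=\infty$ in the undetectable case. A selection $S$ has *performance ratio* $\alpha$ if
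$$J(S)\le\alpha\min_{|T|\le q}J(T).$$
The greedy algorithm starts from the empty set and repeatedly adds the sensor that lowers $J$ most.

**Definition 1.** The dominance ratio of $V$ is $\rho(V)=\max_i\sum_{j\ne i}|V_{ij}|/V_{ii}$. The matrix is *diagonally dominant* if $\rho(V)\le1$.

The following standard property, proved in Appendix A, separates the dynamics from the selection.

**Lemma 1.** If $\alpha\ge1$ and $R(T)\preceq\alpha R(S)$, then $J(S)\le\alpha J(T)$.

For lower bounds we use the stable scalar system $A=1-\vartheta$, $W=1$, with $0<\vartheta<1$. It satisfies
$$R(S)\ge1\ \Rightarrow\ J(S)\le2,\qquad R(S)\le\vartheta\ \Rightarrow\ J(S)\ge(3\vartheta)^{-1/2}. \tag{2}$$
Indeed, (1) gives $1\le\Sigma\le1+1/R$ and $1\le(1-A^2)\Sigma+R\Sigma^2$.

## III. EXISTING BOUNDS

### A. Bounds in terms of the system

The bounds in [1], [2] require stability and depend on $A$ and $W$. Chamon, Pappas and Ribeiro [4] treat finite horizons and independent noises, with guarantees that depend on the spectra of the information matrices. Mussmann [5] analyzes the static greedy ratio through the largest leverage score. Relaxations and greedy methods for correlated noise are developed in [6].

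### B. Bounds in terms of the margin

If $\rho=\rho(V)<1$, then $(1-\rho)\operatorname{diag}V\preceq V\preceq(1+\rho)\operatorname{diag}V$. For one state, sorting the sensors by signal-to-noise ratio therefore gives ratio $(1+\rho)/(1-\rho)$.

For one state, maximizing $R(S)$ is also the subset selection problem of linear regression. The theorem of Das and Kempe [8] then gives the greedy algorithm ratio $1/(1-e^{-(1-\rho)})$. Related margin-dependent bounds appear in [9] and, for a dominant prior precision matrix, in [10].

The greedy algorithm needs the margin. Take $q=2$ and two sensors with gain $c_0$, unit noise variances and noise covariance $-\rho$. Add $2K$ independent sensors with gain $2c_0$ and unit noise variance. The first $2K$ greedy choices are the independent sensors, which give information $8Kc_0^2$. The correlated pair gives $2c_0^2/(1-\rho)$. With $c_0^2=(1-\rho)/2$, (2) shows that the ratio is unbounded as $\rho\to1$, even with $K$ times the budget.

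### C. Structured covariance matrices

Das and Kempe [7] give algorithms for covariance graphs that are trees or have bounded bandwidth. Atamtürk and Gómez [11] solve the problem with a price per sensor in place of a budget, when the off-diagonal entries are nonpositive and the gains have one sign. Convex relaxations for dominant matrices are studied in [12]. These results concern one linear objective and do not give a ratio for general dominant matrices under a hard budget.

## IV. OUR CONTRIBUTION

This section uses two assumptions.

**Assumption 1.** $V\succ0$ is diagonally dominant.

**Assumption 2.** The rank $r\ge1$ of $C$ is fixed.

Factoring $C$ changes all $R(S)$ by a common congruence, so we may suppose that $C$ has exactly $r$ columns. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants in this section, and $O_r(\cdot)$ hides constants that depend only on $r$. The symbol $\log$ denotes the logarithm in base two.

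The method maintains a guess of the optimal sensors, together with a guess of how much weight the optimal filter gives each one. It has one procedure for adding sensors and one for removing them. Each either succeeds or produces a short list of corrections, one of which removes a constant fraction of the errors in the guess.

Several ingredients are adapted from earlier work. Gaussian rounding to small sets comes from [14], [15], and smooth localization by direction from [16]. Turning a failed rounding into a cutting plane comes from [17]. The quotient terms in (7) are the rank-one strengthening of Atamtürk and Gómez, used in [12]. The determinant exchange in Lemma 5 follows [19].

### A. Notation and two rounding tools

For distinct sensors $i,j$, write $V_{ij}=-\sigma_{ij}w_{ij}$ with $w_{ij}\ge0$ and $\sigma_{ij}=\pm1$. Add an index $0$, at which all functions on $Q$ vanish, and put $w_{0i}=V_{ii}-\sum_{j\ne i}|V_{ij}|\ge0$ and $\sigma_{0i}=1$. For $x\in\mathbb R^Q$, and for scalar or vector valued $v$, define
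$$E(x)=x^TVx=\sum_{0\le i<j}w_{ij}(x_i-\sigma_{ij}x_j)^2,\qquad D(v)=\sum_{0\le i<j}w_{ij}\|v_i-v_j\|^2 .$$
For $c\in\mathbb R^Q$, let
$$F_c(S)=c_S^TV_S^{-1}c_S=\max_{\operatorname{supp}x\subseteq S}\{2c^Tx-E(x)\}. \tag{3}$$
Then $F_c$ is increasing in $S$, and $u^TR(S)u=F_{Cu}(S)$. Also $(c^Tx)^2\le F_c(S)E(x)$ whenever $\operatorname{supp}x\subseteq S$.

Let $L$ be a sufficiently large polynomial in $b$, and let $\mathcal L=\{2^j:j\in\mathbb Z,\ |j|\le L\}$. An *envelope* is a function $a\ge0$ on $Q$ with $D(a)\le1$ whose nonzero values lie in $[2^{-L},2^L]$. A vector $x$ is *under* $a$ if $|x|\le a$ and $E(x)\le1$.

We use the cutoff functions
$$\beta_{\tau,\kappa}(t)=\min\Big\{1,\ \frac{(\tau+\kappa-|\log t|)_+}{\kappa}\Big\},\qquad\beta_{\tau,\kappa}(0)=0 .$$

Two nonzero vectors $v,v'$ are *aligned* if $v/\|v\|$ and $v'/\|v'\|$ are within distance $1/4$. A family is *$s$-spread* if each member is aligned with fewer than $s$ members, itself included.

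**Lemma 2.** Given nonzero vectors $(v_i)_{i\in Q}$, one can construct in expected polynomial time a finite measure $\nu$ on functions $\theta:Q\to[0,1]$ with the following properties.

- (a) Only polynomially many supports occur, and the vectors in each support are pairwise aligned.
- (b) $\nu\{\theta_i>0\}=\|v_i\|^2$, $\ \nu\{\theta_i=1\}=\frac12\|v_i\|^2$, and $\int\theta_i\,d\nu=\frac34\|v_i\|^2$.
- (c) $\int D(\theta)\,d\nu\lesssim D(v)\log N$.

The proof is in Appendix B. We describe this rounding in real arithmetic. Keeping polynomially many bits causes exponentially small errors, which the slack in the estimates below absorbs.

The second tool finds spread solutions of two convex programs, (5)–(8) and (10). Both are bounded and have polynomial-time separation. Their unknowns include positive definite Gram matrices, and each program *designates* some families of vectors indexed by sensors.

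Fix a sufficiently small $\delta=2^{-\mathrm{poly}(b)}$. A *reference solution* is an assignment in which all vectors are one-dimensional, such that adding $\delta$ to the squared norm of each unknown vector gives the center of a feasible ball of radius $\delta^2$. In both programs this perturbation adds $\delta\,\mathrm{Id}$ to the Gram matrix of each designated family.

**Lemma 3.** For $s\ge2$, there is a polynomial-time procedure that records some $s$-element subfamilies of the designated families, and may return a feasible point whose designated families are all $s$-spread. It returns such a point whenever some reference solution has at most $7s/8$ nonzero members in every recorded subfamily.

**Proof.** Run the ellipsoid method. At an infeasible query, use a separating hyperplane. At a feasible query with all designated families $s$-spread, stop.

At any other query, record a subfamily $B$ of $s$ vectors aligned with one vector. Its normalized Gram matrix has an eigenvalue at least $(31/32)^2s>7s/8$. Its Gram matrix $G_B$ therefore violates
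$$G_B\preceq\tfrac{7s}{8}\operatorname{diag}G_B, \tag{4}$$
and we cut with a violated linear consequence of (4).

By Cauchy–Schwarz, a one-dimensional family with at most $7s/8$ nonzero members satisfies (4). After the perturbation it does so with slack $\frac34\delta\,\mathrm{Id}$. Thus no cut removes any part of the reference ball. After polynomially many cuts, however, the ellipsoid has smaller volume than that ball [18]. The procedure must stop earlier. ∎

### B. Adding sensors

Let $I\subseteq Q$ be a set of sensors that are available at no charge. Let $B\subseteq Q\setminus I$ and $\ell\in\mathcal L$. We call $(B,\ell)$ a *hit* for $(x,a)$ if more than $\frac78|B|$ of the sensors $i\in B$ satisfy
$$x_i\ne0\quad\text{and}\quad|\log(a_i/\ell)|<2 .$$

**Lemma 4.** Given $I$, a rational $c\neq0$ of polynomial size and integers $2\le s\le\Delta$, one can compute in expected polynomial time a set $S'$ with $|S'|\le2s$ and a polynomial list of pairs $(B,\ell)$ with $B\subseteq Q\setminus I$ and $|B|=s$, such that the following holds. For every envelope $a$, and every $x$ under $a$ with $|\operatorname{supp}x\setminus I|\le\Delta$, either the list contains a hit or
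$$(c^Tx)^2\lesssim\frac{\Delta\log N}{s}\,F_c(I\cup S').$$

**Proof.** Let $\gamma_0^2=\max_iF_c(\{i\})$. We return the best of the singletons and of the sets constructed below. After changing the sign of $x$ if necessary, we may therefore assume $c^Tx>\gamma_0$.

*The program.* For each $\lambda=(\ell,p)\in\mathcal L^2$, introduce vectors $(v_{i\lambda})_{i\in Q}$ and scalars $(f_{i\lambda})_{i\in Q}$. Write $z_{i\lambda}=\|v_{i\lambda}\|^2$. With a large absolute constant $K_0$, impose
$$|f_{i\lambda}|\le2z_{i\lambda}, \tag{5}$$
$$\sum_\lambda z_{i\lambda}\le17\quad(i\in Q),\qquad\sum_{i\notin I}\sum_\lambda z_{i\lambda}\le17\Delta, \tag{6}$$
$$\sum_\lambda p^2\Big[D(v_\lambda)+\sum_{0\le i<j}w_{ij}\frac{(f_{i\lambda}-\sigma_{ij}f_{j\lambda})^2}{z_{i\lambda}+z_{j\lambda}}\Big]\le K_0, \tag{7}$$
$$\sum_\lambda p\,c^Tf_\lambda\ge\gamma. \tag{8}$$
These constraints are convex in $f$ and the Gram matrices. The designated families are $(v_{i\lambda})_{i\notin I}$, one for each $\lambda$. Apply Lemma 3 for every power of two $\gamma$ between $\gamma_0/8$ and $F_c(Q)^{1/2}$. When a set $B$ is recorded for $\lambda=(\ell,p)$, put $(B,\ell)$ on the list.

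*A reference solution.* Take
$$v_{i\lambda}=\beta_{1,1}(a_i/\ell)\,\beta_{1,1}(|x_i|/p),\qquad f_{i\lambda}=\frac{x_i}{p}\,\beta_{0,1}(a_i/\ell)\,\beta_{0,1}(|x_i|/p).$$
Then $|f_{i\lambda}|\le2$, and $v_{i\lambda}=1$ wherever $f_{i\lambda}\ne0$. Each sensor has at most 16 nonzero $v_{i\lambda}$, and none if $x_i=0$. This gives (5) and (6).

Consider the map $(x_i,a_i)\mapsto(pv_{i\lambda},pf_{i\lambda})_\lambda$ on the convex cone $|x_i|\le a_i$. At each point, boundedly many coordinates have a nonzero derivative. Those derivatives are bounded, because there $p\le4|x_i|\le4a_i$. So the map is $O(1)$-Lipschitz.

The first component is even in $x_i$ and the second is odd. Moreover, every nonzero numerator in (7) has denominator at least 1. Reading $0/0$ as $0$, the left side of (7) is therefore $\lesssim E(x)+D(a)\le2$.

The functions $\beta_{0,1}(\cdot/\ell)$ sum to one on $[2^{-L},2^L]$. Hence $\sum_\lambda pf_{i\lambda}$ is within $2^{-L}$ of $x_i$. Since $|c_i|\le\gamma_0\sqrt{V_{ii}}$ and $L$ is large, the left side of (8) is at least $c^Tx/2$. Choose $\gamma\in[c^Tx/8,\,c^Tx/4]$.

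After the perturbation, all denominators in (7) are at least $\delta$, and the constraints hold throughout the ball of radius $\delta^2$. So this is a reference solution. If the list contains no hit, Lemma 3 returns an $s$-spread feasible point for this $\gamma$. From now on $v,f,z$ denote that point.

*A fractional selection.* Apply Lemma 2 to each $v_\lambda$ to obtain $\nu_\lambda$. Suppress $\lambda$, and put
$$h_i=f_i/z_i\in[-2,2],\qquad x^\theta_i=\tfrac43\,p\,h_i\theta_i .$$
Then $\int x^\theta d\nu=pf$. For sensors with $z_i\ge z_j$, and $\sigma=\sigma_{ij}$,
$$h_i\theta_i-\sigma h_j\theta_j=h_i(\theta_i-\theta_j)+\theta_j\,\frac{f_i-\sigma f_j+\sigma h_j(z_j-z_i)}{z_i}.$$
Since $\int\theta_j^2d\nu\le z_j$, the square of the last term has integral at most
$$4\,\frac{(f_i-\sigma f_j)^2}{z_i+z_j}+32\big(\sqrt{z_i}-\sqrt{z_j}\big)^2 .$$
For pairs involving the index 0 that term is absent. Thus (7) and Lemma 2(c) give $\sum_\lambda\int E(x^\theta)\,d\nu_\lambda\lesssim\log N$.

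For nonempty $B\subseteq Q$, let $\nu_B$ be the total measure of the functions $\theta$ with support $B$. By (8) and Cauchy–Schwarz,
$$\gamma^2\lesssim\log N\sum_B\nu_BF_c(B). \tag{9}$$
Spreadness and Lemma 2(a) give $|B\setminus I|<s$ whenever $\nu_B>0$. By (6), $\sum_{B\ni i}\nu_B\le17$ and $\sum_B\nu_B|B\setminus I|\le17\Delta$.

*An integral selection.* Put $\eta=s/(136\Delta)$ and $\Pi=\eta\sum_B\nu_BF_c(B)>0$. Let $x^B$ attain (3) for $B$, so that $c^Tx^B=E(x^B)=F_c(B)$. Take independent $\xi_B\in\{0,1\}$ with means $\eta\nu_B$, and define
$$\bar x=\sum_B\xi_Bx^B,\qquad\Phi=2c^T\bar x-E(\bar x)-\frac2s\sum_{B\ne B'}\xi_B\xi_{B'}F_c(B)\,|B'\setminus I|,$$
where the last sum is over ordered pairs.

Each term of $E$ involves at most two sensors. The means of the $\xi_B$ for the sets containing either sensor sum to at most $34\eta\le1/4$. Applying Cauchy–Schwarz term by term gives $E(\mathbb E\bar x)\le\Pi/4$, and so $\mathbb E\,E(\bar x)\le5\Pi/4$. The last term of $\Phi$ has mean at most $(2/s)\,\Pi\cdot17\eta\Delta=\Pi/4$. Hence $\mathbb E\Phi\ge\Pi/2$.

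Since $\Phi$ is quadratic, the method of conditional expectations finds an outcome with $\Phi\ge\Pi/2$. In this outcome $\sum_B\xi_B|B\setminus I|\le2s$. Otherwise, for each chosen $B$, the other chosen sets would contribute more than $s$ to this sum. The last term would then be at least $2c^T\bar x$, forcing $\Phi\le0$.

Let $S'$ be the union of the chosen sets $B\setminus I$. By (3), $F_c(I\cup S')\ge\Pi/2$, and (9) completes the proof. ∎

We next handle all state directions at once.

**Lemma 5.** Given $I$ and integers $2\le s\le\Delta$, one can compute in expected polynomial time a set $S\supseteq I$ with $|S\setminus I|\le4rs$ and a list as in Lemma 4. For every pair $(x,a)$ as in Lemma 4, either the list contains a hit or
$$(C^Tx)(C^Tx)^T\preceq O\Big(\frac{r^2\Delta\log N}{s}\Big)R(S).$$

**Proof.** Maintain $2r$ blocks $S_k$ of size at most $2s$, and put $M=\sum_kR(I\cup S_k)$. Start with singletons that include $r$ independent rows of $C$, so that $M\succ0$.

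Compute a rational $M$-orthogonal basis $u_1,\dots,u_r$, and apply Lemma 4 with each $c=Cu_j$. Suppose some returned set satisfies $F_{Cu_j}(I\cup S')\ge3u_j^TMu_j$. Adding it as a block multiplies $\det M$ by at least 4. For the new $M$, the $2r+1$ numbers $\operatorname{trace}(M^{-1}R(I\cup S_k))$ sum to $r$, so one is below $1/2$. Deleting that block at most halves the determinant.

Repeat this exchange while possible, and keep all the lists. Each exchange at least doubles $\det M$, and $M\preceq2rR(Q)$, so there are polynomially many exchanges.

At the end, let $S=I\cup\bigcup_kS_k$ and $g=C^Tx$. If there is no hit, then
$$g^TM^{-1}g=\sum_j\frac{(u_j^Tg)^2}{u_j^TMu_j}\lesssim\frac{r\Delta\log N}{s}.$$
The claim follows from $gg^T\preceq(g^TM^{-1}g)M$ and $M\preceq2rR(S)$. ∎

### C. Removing sensors

To respect the budget, we must make room for the sensors added by Lemma 5. Let each $i\in I$ carry a label $m_i\in\mathcal L$, which is our guess of $a_i$. Call $i\in I$ *$\tau$-wrong* if $a_i=0$ or $|\log(a_i/m_i)|>\tau$.

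**Lemma 6.** There is a constant $K_1=K_1(r)\ge4$ with the following property. Given $I$, $m$, $\tau\in[2,3]$, $\kappa\in(0,1]$, an integer $s\ge2$ and $k\ge K_1s$, an expected polynomial-time procedure returns a polynomial list of $s$-subsets of $I$. It may also return $s$-subsets $P_0,\dots,P_r$ of $I$. For every envelope $a$ for which at least $k$ sensors are $(\tau+\kappa)$-wrong, one of the following holds.

- (i) Some listed set has more than $7s/8$ members that are $\tau$-wrong.
- (ii) The sets $P_j$ are returned, and there are functions $H^0,\dots,H^r\ge0$ with $D(H^j)\lesssim\kappa^{-2}\log N$. On $P_j$ they satisfy $H^j\ge m$, and $H^{j'}=0$ for all $j'\ne j$.

**Proof.** The unknown is the Gram matrix of a unit vector $e$ and vectors $v_{i\ell}$, for $i\in Q$ and $\ell\in\mathcal L$. The constraints are
$$\sum_\ell\|v_{i\ell}\|^2\le9\ \ (i\in Q),\qquad\sum_\ell\ell^2D(v_\ell)\le\frac{K_0}{\kappa^2},\qquad\sum_{i\in I}\|e-v_{i,m_i}\|^2\ge k. \tag{10}$$
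Apply Lemma 3 with the designated family $(e-v_{i,m_i})_{i\in I}$, and list the recorded sets.

The assignment $e=1$, $v_{i\ell}=\beta_{\tau,\kappa}(a_i/\ell)$ is a reference solution. Indeed, each sensor has at most 8 nonzero entries, the map $a_i\mapsto(\ell v_{i\ell})_\ell$ is $O(1/\kappa)$-Lipschitz, and $v_{i,m_i}=0$ for every $(\tau+\kappa)$-wrong sensor. In this solution, $e-v_{i,m_i}\ne0$ exactly when $i$ is $\tau$-wrong. So if (i) fails, we obtain an $s$-spread feasible point.

For that point put $v'_{i\ell}=\|v_{i\ell}\|(e-v_{i\ell})$. This map fixes 0 and is 7-Lipschitz on the ball of radius 3. Hence
$$\sum_\ell\ell^2D(v'_\ell)\lesssim\kappa^{-2},\qquad\sum_\ell\|v'_{i\ell}\|^2\le16\cdot9=144 .$$
The designated vectors with $\|v_{i,m_i}\|\le1/16$ are pairwise aligned. There are thus fewer than $s$ of them, and they contribute at most $2s$ to the last sum in (10). It follows that
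$$Z:=\sum_{i\in I}\|v'_{i,m_i}\|^2\ge\frac{k-2s}{256}\ge\frac{k}{512}.$$

Apply Lemma 2 to each $v'_\ell$ to obtain $\nu_\ell$. Put $\eta=10^{-4}(r+1)^{-2}$. Draw $r+1$ independent Poisson processes of pairs $(\ell,\theta)$, each with intensity $\eta\nu_\ell$ at level $\ell$.

A point $(\ell,\theta)$ *touches* $i$ if $\theta_i>0$. It *claims* $i\in I$ if $\theta_i=1$ and $m_i=\ell$. By spreadness and Lemma 2(a), each point claims fewer than $s$ sensors. The number of claims made by one process therefore has mean $\mu=\eta Z/2$ and variance at most $s\mu$. Choose $K_1$ large enough to ensure $\mu\ge16(r+1)s$.

Call a claim *spoiled* if another point, of any process, touches its sensor. The expected number of points touching a given sensor is at most $144(r+1)\eta$. By the Mecke formula for Poisson processes, each process has at most $144(r+1)\eta\mu$ spoiled claims in expectation.

Let $H^j$ be the pointwise maximum of $\ell\theta$ over the points of process $j$, or zero if there are none. Then $D(H^j)\le\sum\ell^2D(\theta)$ over these points, so $\sum_jD(H^j)$ has mean $\lesssim\kappa^{-2}\log N$.

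We bound three failure probabilities.

- By Chebyshev's inequality, some process makes fewer than $\mu/2$ claims with probability at most $1/4$.
- By Markov's inequality, some process has more than $\mu/4$ spoiled claims with probability at most $0.06$.
- The sum $\sum_jD(H^j)$ exceeds four times its mean with probability at most $1/4$.

Repeat the draw until none of these events occurs. Each process then has at least $\mu/4\ge s$ unspoiled claims, necessarily on distinct sensors. Let $P_j$ consist of $s$ such sensors for process $j$. ∎

One of the sets $P_j$ can be given up, because the others can compensate for it.

**Lemma 7.** Suppose (ii) holds, and let $\Gamma\ge\max_jD(H^j)$. Let $x^1,\dots,x^r$ satisfy
$$|x^t|\le\Lambda a,\qquad E(x^t)\le\Lambda^2\Gamma. \tag{11}$$
Then there are an index $j$ and vectors $\tilde x^t$ with $C^T\tilde x^t=C^Tx^t$ that satisfy (11) with $10(r+1)\Lambda$ in place of $\Lambda$. They vanish wherever all the $x^t$ vanish, and at every $i\in P_j$ with $a_i\le8m_i$.

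**Proof.** Let $y^{jt}$ be $x^t$ truncated coordinatewise to $[-8\Lambda H^j,\,8\Lambda H^j]$. Truncation is odd in its argument. It changes by at most the larger of the changes in its argument and in its threshold. Hence
$$E(y^{jt})\le E(x^t)+64\Lambda^2D(H^j)\le65\Lambda^2\Gamma .$$

Among the vectors $C^Ty^{jt}\in\mathbb R^r$, choose a basis of their span with maximum volume. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. The basis has at most $r$ members, so some $j\in\{0,\dots,r\}$ does not occur in it. For this $j$, set
$$\tilde x^t=x^t-y^{jt}+\sum_{(j',t')\text{ in the basis}}\alpha^t_{j't'}\,y^{j't'},$$
where the $\alpha^t_{j't'}$ are the coefficients of $C^Ty^{jt}$.

Then $C^T\tilde x^t=C^Tx^t$, common zeros are preserved, and the bounds follow from the triangle inequality. If $i\in P_j$ and $a_i\le8m_i$, then $y^{jt}_i=x^t_i$, while all $y_i^{j't'}$ in the sum vanish. ∎

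### D. The performance bound

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $1/(2q)\le\varepsilon\le1$. Given $C$, $V$ and $q$, a randomized algorithm with expected running time $b^{O_r(\log(2/\varepsilon))}$ produces a list $\mathcal S$ of sensor sets, each of size at most $(1+\varepsilon)q$. For every $T$ with $|T|\le q$, some $S\in\mathcal S$ satisfies
$$R(T)\preceq O_r\big(\log^2N\,\log^2(2/\varepsilon)\big)\,R(S). \tag{12}$$

**Proof.** We first allow the algorithm to consult an adviser who knows $T$. There will be $O_r(\log(2/\varepsilon))$ questions, each with polynomially many possible answers.

*The envelope of $T$.* Extend the columns of $V_T^{-1}C_T$ by zeros, and take an $E$-orthonormal basis of their span. Divide it by $\sqrt r$ and pad it with zero vectors to obtain $x^1,\dots,x^r$. Then
$$R(T)=r\sum_t(C^Tx^t)(C^Tx^t)^T. \tag{13}$$
Put $a_i=(\sum_t(x_i^t)^2)^{1/2}$. The triangle inequality gives $D(a)\le\sum_tE(x^t)\le1$. For $i\in T$, the number $ra_i^2$ is a diagonal entry of $V_T^{-1}C_TR(T)^+C_T^TV_T^{-1}$, where $^+$ is the pseudoinverse. It is therefore rational of polynomial size. Thus $a$ is an envelope supported in $T$, and every $x^t$ is under $a$.

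*The state.* The algorithm maintains $(I,m,\tau)$, starting with $I=\emptyset$ and $\tau=2$. Let $N_w$ be the number of $\tau$-wrong sensors. Let $N_m$ be the number of *missing* sensors, meaning those $i\notin I$ with $a_i>0$. Then
$$|I|\le q-N_m+N_w. \tag{14}$$
We measure progress by $\Delta=2N_w+N_m$, which is initially at most $q$. The adviser reports $\Delta$ at the start of each phase. Put $\kappa=1/\lceil50\ln(9r/\varepsilon)+1\rceil$.

*Stopping rules.* If $\Delta$ is at most a sufficiently large constant $\Delta_0(r)$, the adviser names the at most $\Delta$ sensors on which $I$ and $\operatorname{supp}a$ differ. We output $\operatorname{supp}a$, which satisfies (12) by (13).

Otherwise, if $\Delta\le\varepsilon q/(9r)$, apply Lemma 5 with both integer parameters equal to $2\Delta$. Each $x^t$ has at most $\Delta$ nonzero entries outside $I$, so no hit is possible. We output the resulting set. It satisfies (12), and by (14) it has at most $q+\Delta+8r\Delta\le(1+\varepsilon)q$ sensors.

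If neither rule applies, put
$$k=\Delta/100,\qquad s=\lfloor k/K_1\rfloor,\qquad s'=\lfloor s/(4r)\rfloor .$$
The choice of $\Delta_0$ ensures $s'\ge2$ and $\Delta/s'=O_r(1)$. The phase then has three steps. The adviser says which case applies and which listed set or index to use.

*Step 1: adjust the tolerance.* Suppose at least $k$ sensors are $\tau$-wrong but not $(\tau+\kappa)$-wrong. Increase $\tau$ by $\kappa$ and end the phase. This lowers $\Delta$ by at least $\Delta/50$. It happens at most $1/\kappa$ times before a stopping rule applies, so $\tau\le3$ throughout.

*Step 2: make room.* Start with $P=\emptyset$ and $\tilde x^t=x^t$. These vectors satisfy (11) with $\Lambda=1$, where we fix $\Gamma=O(\kappa^{-2}\log N)$ to be at least 1 and at least the bound in Lemma 6(ii). While $|I\setminus P|>q-s$, do the first applicable one of the following.

(a) If fewer than $k$ sensors of $I\setminus P$ are $(\tau+\kappa)$-wrong, delete $P$ from $I$ and end the phase. Since Step 1 did not apply, $P$ contains at least $N_w-2k$ sensors that are $\tau$-wrong. Deleting such a sensor lowers $\Delta$ by at least 1, and deleting any other raises it by 1. The loop condition and (14) give $|P|<N_w-N_m+s$. So $\Delta$ changes by at most
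$$|P|-2(N_w-2k)<-N_w-N_m+s+4k\le-\Delta/4 .$$

(b) Apply Lemma 6 to $I\setminus P$. If (i) holds, delete only that listed set from $I$ and end the phase. This lowers $\Delta$ by at least $3s/4$.

(c) Otherwise (ii) holds. Update the vectors $\tilde x^t$ by Lemma 7, and add the corresponding $P_j$ to $P$. The algorithm needs only the index $j$, since the vectors are used only in the analysis.

The loop runs at most $\Delta/s+2=O_r(1)$ times. If it finishes without ending the phase, then $|I\setminus P|\le q-s$, and the $\tilde x^t$ satisfy (11) with $\Lambda=O_r(1)$.

A sensor of $P$ that is not $\tau$-wrong has $a_i\le8m_i$, so all $\tilde x^t$ vanish there. Consequently, every sensor outside $I\setminus P$ at which some $\tilde x^t$ is nonzero is missing or $\tau$-wrong. There are at most $\Delta$ such sensors.

*Step 3: complete the selection.* Apply Lemma 5 to $I\setminus P$ with parameters $s'$ and $\Delta$. It returns a set $S$ with
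$$|S|\le q-s+4rs'\le q .$$
Its guarantee applies to each vector $\tilde x^t/(\Lambda\sqrt\Gamma)$, since these are under $a$. If none of them has a hit, then (13) and $C^T\tilde x^t=C^Tx^t$ give $R(T)\preceq O_r(\Gamma\log N)R(S)$. This is (12), and we output $S$.

Otherwise let $(B,\ell)$ be a hit. Replace $I$ by $I\cup B$, keeping $P$ in $I$. Give all sensors of $B$ the label $\ell$, and end the phase. More than $7s'/8$ of them were missing or $\tau$-wrong and are now neither. Each of the others raises $\Delta$ by at most 2. So $\Delta$ falls by at least $5s'/8$.

*Running time.* Every phase without an output lowers $\Delta$ by a fraction bounded below in terms of $r$ alone. Hence there are $O_r(\log(2/\varepsilon))$ phases, each with $O_r(1)$ questions. Every phase starts from the original vectors $x^t$, so the losses in Lemma 7 do not accumulate between phases.

To remove the adviser, try all sequences of answers within these bounds, and keep the outputs of size at most $(1+\varepsilon)q$. The subroutines take expected polynomial time whether or not the answers are truthful. Their guarantees hold for every random outcome and every envelope. The same list therefore works for all $T$. ∎

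**Corollary 1.** Under Assumptions 1 and 2, let $(A,W^{1/2})$ be any stabilizable pair. Solve (1) for each detectable member of $\mathcal S$ and select the cheapest. Counting each Riccati solution as one step, this gives the following.

- (a) For fixed $\varepsilon>0$: at most $(1+\varepsilon)q$ sensors with performance ratio $O_{r,\varepsilon}(\log^2N)$, in expected polynomial time.
- (b) At most $q$ sensors with performance ratio $O_r(\log^2N\log^2(2q))$, in expected time $b^{O_r(\log(2q))}$.

**Proof.** Combine Theorem 1 with Lemma 1. For (b) take $\varepsilon=1/(2q)$. This choice also covers (a) when $\varepsilon<1/(2q)$. ∎

**Remark 1.** The results extend to two wider noise models.

Rescaling sensors does not change $R(S)$, and a scaling that makes $V$ dominant can be found by linear programming if one exists. By [24], this covers every $V\succ0$ generated by independent noise sources that each affect at most two sensors.

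A fixed number of sources may also affect all sensors. Suppose $V=V_0+UU^T$ is given with $V_0\succ0$ dominant, and let $R_0$ be the information matrix for $[C\ \ U]$ and $V_0$. Then
$$u^TR(S)u=\min_y\Big\{\|y\|^2+\begin{bmatrix}u\\y\end{bmatrix}^TR_0(S)\begin{bmatrix}u\\y\end{bmatrix}\Big\}.$$
So (12) for $R_0$ implies (12) for $R$, with $r$ replaced by the rank of $[C\ \ U]$.

## V. LIMITS OF THE BOUND

We use one theorem and one hypothesis from complexity theory.

*Gap set cover* (Bellare, Goldwasser, Lund and Russell; see [20]). For every constant $K'>1$, it is NP-hard, given a set system and an integer $k$, to distinguish whether the ground set has an exact cover by $k$ sets or has no cover by at most $K'k$ sets.

*Small-Set Expansion Hypothesis* [21]. Let $M$ be the normalized adjacency matrix of a regular graph on $N$ vertices. For every $\eta>0$ there is $\zeta>0$ such that, with $q=\zeta N$, it is NP-hard to distinguish whether some $q$-set has $\mathbf 1_S^TM\mathbf 1_S\ge(1-\eta)q$ or every $q$-set has $\mathbf 1_S^TM\mathbf 1_S\le\eta q$.

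Covering reductions for selection problems are well known [3], [23]. Part (a) below adds a step that makes the covariance nearly dominant. Small-set expansion was used for sparse least squares in [22].

**Theorem 2.** Fix an integer $K\ge1$ and allow the selection of $Kq$ sensors. The following hold for stable scalar systems with $V\succ0$.

- (a) For every fixed $\eta>0$, performance ratio $2^N$ is NP-hard to achieve on instances with $\rho(V)\le1+\eta$.
- (b) Under the Small-Set Expansion Hypothesis, every constant ratio is NP-hard to achieve on instances with $\rho(V)\le1$.

**Proof.** (a) Take a set cover instance with ground set $\Omega_0$, subsets $\Omega_1,\dots,\Omega_m$ and $K'=4K$. We may assume $1\le k\le m$. Create sensors $0,\dots,m$ and a twin for each. Put $N=2m+2$, $q=2k+2$ and $\vartheta=2^{-4N}$. Sensor 0 has gain $\sqrt\vartheta$, and all others have gain zero.

The noise is the sum of the following independent sources:

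- for each element of $\Omega_0$, a source of variance 1 that enters every sensor $j$ for which $\Omega_j$ contains it;
- for each $j$, a source of variance $\lceil m|\Omega_0|/\eta\rceil$ that enters sensor $j$ and its twin;
- for each of the $N$ sensors, a private source of variance $\vartheta/q$.

The large sources ensure $\rho(V)\le1+\eta$.

If there is an exact cover by $k$ sets, give weight 1 to sensor 0, weight $-1$ to the sensors of the cover, and opposite weights to their twins. All shared noise cancels and variance $\vartheta$ remains. These $q$ sensors have $R\ge1$.

In the other case, any selection $S$ of at most $Kq\le4Kk$ sensors leaves some element uncovered. Its source enters no selected sensor except possibly sensor 0. So any weighting of $S$ that gives sensor 0 weight $x_0$ has noise variance at least $x_0^2$, and $R(S)\le\vartheta$. By (2), the costs in the two cases differ by a factor of at least $2^{2N}/(2\sqrt3)>2^N$.

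(b) Let $V=(1+\eta)\,\mathrm{Id}-M$, which is positive definite and dominant. Give every sensor the same rational gain $c_0$, with $2\eta/q\le c_0^2\le8\eta/q$.

In the first case of the hypothesis, $\mathbf 1_S^TV\mathbf 1_S\le2\eta q$. Hence $R(S)\ge c_0^2q/(2\eta)\ge1$.

In the second case, we may assume $q\ge2$. Any $S$ with $|S|\le Kq$ splits into at most $3K$ parts of size at most $q/2$. Any two parts lie in a $q$-set, so $\mathbf 1_S^TM\mathbf 1_S\le9K^2\eta q$.

The principal submatrix $M_S$ is substochastic, so $\mathbf 1^TM_S^j\mathbf 1\le\mathbf 1^TM_S\mathbf 1$ for all $j\ge1$. The Neumann series for $V_S^{-1}$ then gives
$$R(S)\le c_0^2\big(|S|+\eta^{-1}\mathbf 1^TM_S\mathbf 1\big)\le80K^2\eta .$$
Apply (2) with $\vartheta=80K^2\eta$. The gap between the two cases exceeds any given constant once $\eta$ is small. ∎

## VI. CONCLUSION AND FUTURE WORK

For a scalar system, the dominance ratio separates three regimes of sensor selection.

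| Noise covariance | Performance ratio |
|---|---|
| $\rho(V)\le1-\eta$ | At most $2/\eta$, by sorting |
| $\rho(V)\le1$ | Polylogarithmic in $N$ (Corollary 1); constant ratios are hard under the Small-Set Expansion Hypothesis |
| $\rho(V)\le1+\eta$ | Even $2^N$ is NP-hard |

The polylogarithmic bound holds for every fixed rank of $C$. It takes polynomial time with a fixed relative excess in the budget, and quasi-polynomial time with none. The greedy algorithm has no bound at all in this regime.

We have not shown that the exact budget can be met in polynomial time, and the best power of $\log N$ is unknown. The constants grow quickly with $r$, so a practical algorithm with a comparable guarantee also remains to be found.

## APPENDIX

### A. Proof of Lemma 1

We may assume $J(T)<\infty$. Since
$$\ker C_S=\ker R(S)\subseteq\ker R(T)=\ker C_T,$$
the pair $(A,C_S)$ is detectable.

Let $\mathcal R_R(\Sigma)$ be the right side of (1). In the semidefinite order it increases with $\Sigma$ and decreases with $R$. Moreover,
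$$\mathcal R_{R/\alpha}(\alpha\Sigma)=W+\alpha(\mathcal R_R(\Sigma)-W)\preceq\alpha\mathcal R_R(\Sigma).$$
Start both iterations from zero. By induction, each iterate for $S$ is at most $\alpha$ times the iterate for $T$. Passing to the limit proves the lemma. ∎

### B. Proof of Lemma 2

*Localization.* Let $u_i=v_i/\|v_i\|$ and $\mu^2=32\ln(4N^2)$. For a standard Gaussian vector $g$, define
$$\psi_i(g)=\exp(\mu\langle g,u_i\rangle-\mu^2).$$
Then $\mathbb E\psi_i\psi_j=\exp(-\mu^2\|u_i-u_j\|^2/2)$.

Let $\psi_*(g)$ be the maximum of $\min(\psi_i,\psi_j)$ over the pairs that are not aligned, or zero if there are none. Each such pair has $\mathbb E\psi_i\psi_j\le1/(4N^2)$, so $\mathbb E\psi_*^2\le1/4$.

Put $\psi_i'=(\psi_i-\psi_*)_+$. For every $g$, the vectors $v_i$ with $\psi'_i(g)>0$ are pairwise aligned. Also,
$$\tfrac14\le\mathbb E(\psi_i')^2\le1,\qquad\mathbb E(\psi_i'-\psi_j')^2\le\mathbb E(\psi_i-\psi_j)^2\le\mu^2\|u_i-u_j\|^2 .$$

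*Sampling.* The function $\pi=\frac1N\sum_i\psi_i^2$ is the density, relative to the standard Gaussian, of the uniform mixture of the laws $\mathcal N(2\mu u_i,\mathrm{Id})$. Draw $n_0=256N^2$ independent points $g_k$ from this mixture. Define $\Psi_i\in\mathbb R^{n_0}$ by
$$\Psi_{ik}=\psi_i'(g_k)\big/\sqrt{n_0\,\pi(g_k)} .$$
Since $(\psi'_i)^2\le N\pi$, the variable $\|\Psi_i\|^2$ has mean at least $1/4$ and variance at most $N/n_0$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have $\|\Psi_i\|^2\ge1/8$ for all $i$, and
$$\sum_{1\le i<j}w_{ij}\|v_i\|\|v_j\|\,\|\Psi_i-\Psi_j\|^2\le4\mu^2\sum_{1\le i<j}w_{ij}\|v_i\|\|v_j\|\,\|u_i-u_j\|^2 .$$
Repeat the draw until both conditions hold, and put $\phi_i=\|v_i\|\Psi_i/\|\Psi_i\|$.

For nonzero vectors $y,y'$ with unit directions $\hat y,\hat y'$,
$$\|y-y'\|^2=(\|y\|-\|y'\|)^2+\|y\|\|y'\|\,\|\hat y-\hat y'\|^2 .$$
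Applying this identity to $\Psi$, $\phi$ and $v$ gives $D(\phi)\le32\mu^2D(v)$.

*Slicing.* For $t>0$ define
$$\chi_t(y)=\min\{1,(2-2t/y^2)_+\}\quad(y>0),\qquad\chi_t(0)=0 .$$
As a function of $t$, this is positive on an interval of length $y^2$, equals 1 on an interval of length $y^2/2$, and has integral $3y^2/4$. Its derivative in $y$ has squared $L^2(dt)$ norm
$$\int_{y^2/2}^{y^2}\frac{16t^2}{y^6}\,dt=\frac{14}{3}.$$
Hence $\int_0^\infty(\chi_t(y)-\chi_t(y'))^2\,dt\le5(y-y')^2$.

For each $k$, and each $t$ with $0<t<\max_i\phi_{ik}^2$, take the function $\theta_i=\chi_t(\phi_{ik})$. Let $\nu$ be the image of counting measure in $k$ times Lebesgue measure in $t$.

For fixed $k$, the supports are nested subsets of $\{i:\psi'_i(g_k)>0\}$, which proves (a). Property (b) follows from $\sum_k\phi_{ik}^2=\|v_i\|^2$. Finally,
$$\int D(\theta)\,d\nu\le5D(\phi)\lesssim D(v)\log N,$$
which is (c). ∎
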